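# Shallow Transformers cluster up to color refinement

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Transformer can cluster the tokens of its prompt without labels. We determine how much of a Gaussian mixture it can recover, as a function of its depth, when the prompt length $L$ and the dimension $d$ satisfy $d\ll L\le d\,\mathrm{polylog}\,d$. The answer is given by color refinement, run on the Gram matrix of the centroids. Softmax attention with $t+2$ layers performs $t$ rounds of refinement. Conversely, no Transformer of depth $\ell\le c\log\log d$ improves on $e^{O(\ell)}$ rounds. This lower bound uses no complexity conjecture. It allows smooth MLPs, normalization, and polynomial width and weights, provided that logits and pre-activations fluctuate on a subpolynomial scale.

We thus obtain the exact optimal risk of shallow Transformers for every isotropic mixture with unit-norm centroids. At depth $O(\log\log d)$, a single attention stack with no trained parameters reaches the Bayes risk for all these mixtures. Optimal clustering therefore takes constant depth if color refinement separates the centroids, and depth $\Theta(\log\log d)$ otherwise.

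## 1 Introduction

Transformers (Vaswani et al., 2017) adapt to the distribution of their prompt, even when the prompt carries no labels. Maulen-Soto et al. (2025) isolated this ability in a model-based clustering problem. When each prompt comes from its own two-component Gaussian mixture, a linear attention layer with identity keys, queries and values maps a token, on average, to its centroid. They computed its risk as the prompt length tends to infinity in fixed dimension.

Further positive results are available. Gabet et al. (2026) show that softmax attention represents the Bayes denoiser of a two-component mixture from an infinite prompt. Smart et al. (2026) interpret deep attention as an empirical Bayes procedure in a large-prompt limit. Other constructions emulate EM or $k$-means (He et al., 2025; Chen et al., 2025; Park et al., 2026). These works leave a basic question open. Statistically, $L\gg d$ tokens are enough to learn the centroids. Which mixtures can a Transformer of given depth cluster from that many tokens?

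Existing lower bounds do not answer it. Those for multilayer Transformers rest on conjectures (Sanford et al., 2024) or on causal masks and small width (Chen et al., 2024). Ren et al. (2026) approximate shallow smooth networks by polynomials of polylogarithmic degree, and low-degree barriers are known for clustering (Even et al., 2024). In our regime, however, polynomials of such degree already recover the span of the centroids.

**Contributions.** We associate with each mixture a sequence of risks $\mathcal L_0\ge\mathcal L_1\ge\dots\ge\mathcal L_\infty$, one for each round of color refinement on its centroids. For $d\ll L\le d\,\mathrm{polylog}\,d$, we prove the following.

- Depth $t+2$ attains $\mathcal L_t$, and a fixed depth $\ell$ cannot beat $\mathcal L_t$ with $t=e^{O(\ell)}$.
- From a constant depth up to $c\log\log d$, the optimal risk is exactly $\mathcal L_\infty$.
- Depth $O(\log\log d)$ attains the Bayes risk, which equals $\mathcal L_\infty$ if and only if refinement separates all centroids.

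In the balanced model of Maulen-Soto et al. (2025), refinement separates nothing. At any fixed noise level, a shallow Transformer then does no better than returning the mean of the prompt.

Color refinement is known to limit graph neural networks (Xu et al., 2019; Morris et al., 2019), which are local and equivariant by design. Our networks need have neither property, and the refined graph is latent. The closest statistical antecedents are the uninformative fixed point of approximate message passing (Lesieur et al., 2016) and the equivalence of that algorithm with constant-degree polynomials in rank-one estimation (Montanari and Wein, 2025).

**Organization.** Section 2 sets up the model and Section 3 defines refinement. Section 4 characterizes shallow Transformers, and Section 5 treats deep ones. Proofs are in the appendices.

## 2 A primer on Transformers and in-context clustering

**Data distribution.** A *mixture* consists of a noise level $\sigma>0$, positive weights $\pi_1,\dots,\pi_K$ summing to one, and distinct unit vectors $\mu_1,\dots,\mu_K$ spanning $\mathbb R^p$. It stays fixed as $d\to\infty$. For each prompt, draw $O\in\mathbb R^{d\times p}$ uniformly among matrices with orthonormal columns, and set $\mu_k^\star=O\mu_k$. The prompt $\mathbb X\in\mathbb R^{L\times d}$ has rows
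$$X_i=\mu^\star_{Z_i}+\sigma\zeta_i,\qquad Z_i\sim\pi,\quad \zeta_i\sim\mathcal N(0,I_d),$$
with all draws independent. Two orthogonal centroids of equal weight give the in-context model of Maulen-Soto et al. (2025, Section 5). Predictors may depend on the mixture, but not on $O$.

Asymptotic statements refer to the regime
$$L/d\to\infty,\qquad L=d^{1+o(1)},\qquad\text{with}\qquad \ell^\star:=\log\frac{\log d}{\log(L/d)}\to\infty .$$
If $L\le d\,\mathrm{polylog}\,d$, then $\ell^\star\sim\log\log d$.

**Transformer-based predictors.** A Transformer of depth $\ell$ embeds the tokens as $h_i=W_{\rm in}X_i+e_i$, with positional encodings $e_i$. It applies $\ell$ layers $h_i\leftarrow W_0h_i+\mathrm{Block}(h)_i$, each with its own parameters, and returns $T(\mathbb X)_1=W_{\rm out}h_1$. A block is one of the following.

1. A sum of attention heads $\sum_{j\in N_i}\alpha_{ij}W_Vh_j$, with fixed, possibly empty, masks $N_i$. The logits are $s_{ij}=\langle W_Qh_i,W_Kh_j\rangle+\beta_{ij}$. The weights $\alpha_{ij}$ are their softmax over $N_i$, or the logits themselves for a linear head.
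2. A plain or gated MLP, $W_3[\varphi(W_1h_i+b_1)\odot(W_2h_i+b_2)]$.
3. A normalization, $W_2h_i/\sqrt{\epsilon_0+\|W_1h_i\|^2}$.

The activation $\varphi$ is fixed, with $\sup|\varphi^{(j)}|\le(Cj)^{Cj}$ for some $C$ and all $j\ge1$. This covers GELU, SiLU, tanh and softplus. The Transformer has *size* $d^\kappa$ if all dimensions, numbers of heads and absolute values of parameters are at most $d^\kappa$.

**Scale of the forward pass.** Attach to each unit an arbitrary deterministic reference value. A forward pass is *$B$-scaled* if:

- all coordinates of all hidden states are at most $d^\kappa$ in absolute value;
- every softmax logit and every argument of $\varphi$ is within $B$ of its reference value;
- every normalizer $\epsilon_0+\|W_1h_i\|^2$ is within a factor $B$ of its reference value, which is at least $d^{-\kappa}$.

Fix an integer $\kappa\ge2$. A sequence of Transformers, indexed by $d$, is *admissible* if it has size $d^\kappa$ and is $\exp((\log d)^{3/4})$-scaled with probability tending to one. This allows nearly hard attention, which only needs logit gaps of order $\log L$. Without any scale condition, tanh units simulate threshold gates, and lower bounds meet the open problem of separating $\mathsf{TC}^0$ from $\mathsf{P/poly}$ (Vardi et al., 2021).

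**Loss.** A skip connection reconstructs each token exactly, so we measure the distance to the centroid instead:
$$\mathcal L(T)=\mathbb E\min\big\{\|T(\mathbb X)_1-\mu^\star_{Z_1}\|^2,\,25\big\}.$$
The cap avoids integrability questions, and our lower bounds also hold without it. Let $z=\mu_Z$ with $Z\sim\pi$, and let $\xi=z+\sigma\zeta$ with $\zeta\sim\mathcal N(0,I_p)$. Even a predictor that knows $O$ has risk at least the Bayes risk
$$\mathcal L^\star=\mathbb E\|z-\mathbb E[z\mid\xi]\|^2 .$$

## 3 Color refinement: The subspaces that attention discovers

Write $P_t$ for the orthogonal projector onto $U_t\subseteq\mathbb R^p$, and $P_t^\perp=I_p-P_t$, where
$$U_0=\{0\},\qquad U_{t+1}=\text{span of the values of }\ \mathbb E[z\mid P_tz].$$
We call $P_t\mu_k$ the *color* of component $k$ at round $t$. Thus $U_{t+1}$ is spanned by the means of the color classes. Components $k$ and $k'$ share a color at round $t+1$ exactly when
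$$\sum_{j\in\mathcal C}\pi_j\langle\mu_k,\mu_j\rangle=\sum_{j\in\mathcal C}\pi_j\langle\mu_{k'},\mu_j\rangle\quad\text{for every class }\mathcal C\text{ of round }t.$$
This is color refinement on the weighted Gram matrix (see Grohe et al., 2014). The best estimator that reads and writes only in $U_t$ has risk
$$\mathcal L_t=\min_{g:U_t\to U_t}\mathbb E\|z-g(P_t\xi)\|^2=\mathbb E\|P_t^\perp z\|^2+\mathbb E\big\|P_tz-\mathbb E[P_tz\mid P_t\xi]\big\|^2. \tag{1}$$

The link with attention goes through the map
$$F(\theta)=\frac{\sum_k\pi_ke^{\langle\theta,\mu_k\rangle}\mu_k}{\sum_k\pi_ke^{\langle\theta,\mu_k\rangle}}.$$
On an infinite prompt, a softmax head with query $O\theta$ and identity keys and values returns $O(\sigma^2\theta+F(\theta))$, as in Gabet et al. (2026). Since the centroids have unit norm, we also have $\mathbb E[z\mid\xi]=F(\xi/\sigma^2)$.

**Proposition 3.1.**

1. *The spaces $U_t$ increase, and are equal to a common space $U_\infty$ for $t\ge p$.*
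2. *$U_{t+1}=\mathrm{span}\,F(U_t)$.*
3. *$\mathcal L_\infty=\mathcal L^\star$ if and only if the $K$ final colors are distinct.*

**Examples.** Orthonormal centroids share a final color exactly when they have the same weight. With equal weights, $\mathcal L_\infty=1-1/K$ for every $\sigma$, whereas $\mathcal L^\star\to0$ as $\sigma\to0$.

Symmetry is not needed for refinement to fail. Take equal weights and Gram matrix $I+\epsilon A$, where $A$ is the adjacency matrix of a regular graph. There is a single final color, even if the graph has no nontrivial automorphism.

## 4 Shallow Transformers as refinement algorithms

### 4.1 Layers and rounds

**Proposition 4.1.** *For every fixed $t\ge1$, there is an admissible sequence of depth $t+2$, made of softmax heads only, whose risk tends to $\mathcal L_t$.*

Our main result is a converse.

**Theorem 4.2.** *There are an absolute integer $C_0$, and a number $d_0$ depending only on the mixture and on $\varphi$, with the following property. Let $d\ge d_0$, and let $\ell\ge1$, $\kappa\ge2$ and $\nu$ be integers such that*
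$$t:=(C_0\kappa)^{3\ell+1}\le\nu\le(\log d)^{1/4},\qquad d\le L\le d^{1+1/\nu}.$$
*Then every Transformer $T$ of depth $\ell$ and size $d^\kappa$ satisfies*
$$\mathcal L(T)\ \ge\ \mathcal L_t-25\,\mathbb P\big(\text{the forward pass is not }d^{1/\nu}\text{-scaled}\big)-(\log d)^{-1/2}.$$

Together, the two bounds determine the risk over a growing range of depths.

**Theorem 4.3.** *Let $c=1/(20\log(C_0\kappa))$. Every admissible sequence of depth at most $c\,\ell^\star$ satisfies $\liminf\mathcal L(T)\ge\mathcal L_\infty$. The value $\mathcal L_\infty$ is attained at depth $p+2$.*

Theorem 4.2 also quantifies the cost of avoiding depth. Under the scale condition, beating $\mathcal L_\infty$ with fixed $\ell$ and $\kappa$ requires a prompt longer than $d^{1+(C_0\kappa)^{-3\ell-1}}$. If instead $\ell$ is fixed and $L\le d\,\mathrm{polylog}\,d$, it requires superpolynomial size, with $\kappa\gtrsim(\log d)^{1/(12\ell+4)}$.

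Mixtures that refine slowly separate constant depths from one another.

**Corollary 4.4.** *For every $\ell$, $\kappa$ and $\epsilon>0$, there is a mixture on which all admissible sequences of depth $\ell$ have $\liminf\mathcal L(T)\ge1-\epsilon$, while one of larger constant depth has limiting risk at most $\epsilon$.*

**Remark 4.5.** The obstruction also applies to cluster membership. Suppose that $k$ and $k'$ share a final color, and consider an admissible sequence of depth at most $c\,\ell^\star$ with a scalar output in $[-1,1]$. Its means given $(Z_1,Z_2)=(k,k)$ and given $(Z_1,Z_2)=(k',k)$ differ by $o(1)$.

### 4.2 Proof strategy

We show that the output is uncorrelated with every signal direction orthogonal to $U_r$, for $r=e^{O(\ell)}$. Integrating by parts in the centroids, and then in one label, replaces such a direction by one orthogonal to $U_{r-1}$. After $r$ steps, the correlation becomes a derivative of order $2r$ of the network, summed along paths that alternate between tokens and coordinates.

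Such path sums are small for a shallow network. The chain rule distributes a path among several factors, and each cut saves a factor $L^{-1/2}$. Weights of size $d^\kappa$ can pay for only $O(\kappa)$ cuts. Each layer therefore multiplies the usable path length by a bounded factor.

This step is inspired by lower bounds for iterated matrix multiplication (Nisan and Wigderson, 1997; Limaye et al., 2021), with norms in place of ranks. The control of derivatives by values, and the associated cutoff, adapt ideas from the study of polynomial threshold functions (Kane, 2011; Kelley and Meka, 2022).

## 5 Deep parameter-free attention is Bayes optimal

**Theorem 5.1.** *There is an attention-only Transformer of depth at most $3\ell^\star+9$, depending only on $(\sigma,d,L)$, that is admissible and has risk tending to $\mathcal L^\star$ for every mixture with noise level $\sigma$. All its weight matrices have $d\times d$ blocks proportional to the identity.*

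The network repeats the linear layer of Maulen-Soto et al. (2025), with skip connections, and ends with one softmax head. It uses the exponential growth of degree in deep linear attention (see Li et al., 2025) and the classical Newton–Schulz iteration. Its last layer is a finite-prompt version of the denoising mechanism of Gabet et al. (2026).

Proposition 3.1 and Theorems 4.3 and 5.1 give the announced dichotomy.

**Corollary 5.2.** *If color refinement separates all centroids, admissible Transformers attain the Bayes risk at depth $p+2$. Otherwise, depth $\Theta(\ell^\star)$ is necessary and sufficient.*

## 6 Conclusion

At nearly linear prompt length, shallow Transformers recover exactly the part of a mixture that color refinement reveals. Depth of order $\log\log d$ recovers the rest.

The lower bound holds for every choice of weights meeting the size and scale conditions, however they were trained. The upper bounds are constructions, and we do not show that gradient descent finds them. ReLU activations are not covered. It also remains open to locate, for a given mixture, the depth needed for $t$ rounds between the bounds of Section 4.1.

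## A Proof of Proposition 3.1

*Part 1.* Clearly $U_0\subseteq U_1$. If $U_{t-1}\subseteq U_t$, the classes of round $t$ refine those of round $t-1$. The old class means are then averages of the new ones, so $U_t\subseteq U_{t+1}$. Since $U_t$ determines $U_{t+1}$, the dimension grows strictly until the sequence becomes constant.

*Part 2.* For $\theta\in U_t$, the vector $F(\theta)$ is a positive multiple of $\sum_{\mathcal C}e^{\langle\theta,a_{\mathcal C}\rangle}\sum_{k\in\mathcal C}\pi_k\mu_k$, where the $a_{\mathcal C}\in U_t$ are the distinct colors. These exponentials are linearly independent on $U_t$. Hence a vector is orthogonal to $F(U_t)$ if and only if it is orthogonal to all class means.

*Part 3.* If the final colors are distinct, $U_\infty$ contains every $\mu_k$, so $\mathcal L_\infty=\mathcal L^\star$. Conversely, equality forces $F(\xi/\sigma^2)\in U_\infty$ almost surely, by uniqueness of the conditional mean. By continuity, $F$ takes all its values in $U_\infty$. As $F(s\mu_k)\to\mu_k$ when $s\to\infty$, we get $U_\infty=\mathbb R^p$, and the colors are distinct. ∎

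## B Proof of Theorem 4.2

Set $B=d^{1/\nu}\ge\exp((\log d)^{3/4})$. The norm $\|\cdot\|$ of an array is its Frobenius norm. Constants $C$ depend only on the mixture and on $\varphi$, and $d$ is large in terms of them. All derivative orders $j$ will be at most $\log d$, so that $(Cj)^{Cj}\le B^j$.

Fix a smooth function $\psi:\mathbb R\to[0,1]$, equal to $1$ on $(-\infty,2]$ and to $0$ on $[4,\infty)$, with $|\psi^{(j)}|\le(Cj)^{2j}$. The usual cutoff built from $e^{-1/x}$ has these properties.

### B.1 Reduction to a circuit

**Lemma B.1.** *Let $\kappa'=C_1\kappa$, with $C_1$ a large absolute integer, and $M=d^{\kappa'}$. There is a circuit with $D=3\ell$ levels and output $f\in\mathbb R^d$ such that:*

1. *Each gate has the form $\phi(s_1,\dots,s_n)$, with $\phi$ smooth and $\sum_{i_1,\dots,i_j}|\partial_{i_1}\cdots\partial_{i_j}\phi|\le B^{2j}$ on $[-2B,2B]^n$ for $1\le j\le\log d$.*
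2. *Each argument $s$, and the output $f$, is an affine function of the input entries and of lower gates. The norms of its nonconstant coefficients sum to at most $M$. Each level has at most $M$ arguments.*
3. *On a $B$-scaled forward pass, all arguments lie in $[-B,B]$ and $f=T(\mathbb X)_1$.*

*Proof.* We use four kinds of gates:

- the product $s_1s_2$;
- $\varphi$, shifted by a reference value;
- a coordinate of the softmax, shifted by reference values;
- $s^{-1/2}(1-\psi(4Bs))$, extended by zero to $s\le0$.

The last gate equals $s^{-1/2}$ for $s\ge1/B$ and vanishes for $s\le1/(2B)$. We apply it to a normalizer divided by its reference value.

The derivative bound is immediate for the first two gates and follows from the Leibniz rule for the last. For softmax weights,
$$\partial_i(\alpha_{k_1}\cdots\alpha_{k_m})=\alpha_{k_1}\cdots\alpha_{k_m}\sum_{u\le m}(\mathbf 1_{i=k_u}-\alpha_i).$$
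This is a signed sum of monomials of degree at most $m+1$. Summed over $i$, their absolute values total $2m$ times the original monomial. By induction, the sum in part 1 is at most $2^jj!$.

An attention layer takes three levels: products of hidden coordinates, in which the logits are affine; the softmax; and products of attention weights with hidden coordinates. A normalization takes three levels in the same way, and an MLP takes two.

On a $B$-scaled pass, every factor in a product is at most $d^{O(\kappa)}$. We divide it by this bound before the gate and restore the scale afterwards. Each layer also copies its rescaled input through gates $s\cdot1$. The new hidden state is then affine in the gates of that layer alone, so the coefficients remain $d^{O(\kappa)}$ at any depth. ∎

We now fix
$$J=\kappa'\nu,\qquad q=4\kappa'+1,\qquad r=q^{D+1},$$
and choose $C_0$ so that $C_0\kappa\ge400q$. Then
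$$B^J=M,\qquad J\le\nu^2,\qquad L^{(q-1)/2}\ge M^2,\qquad 200(D+1)r\le t\le\nu. \tag{2}$$

### B.2 A norm that penalizes long paths

A derivative of order $j$ of a function on $\mathbb R^{L\times d}$ is an array with $j$ *slots*. Each slot has a token index and a coordinate index. Any other index, such as an output index, is called *passive*.

A *link* joins two distinct slots, through either their token indices or their coordinate indices, and carries weights $\omega_i\in[-1,1]$. To contract it, set both indices to $i$, multiply by $\omega_i$, and sum over $i$.

A *pattern* $E$ is a set of links that uses each index at most once and forms no cycle. Its components are therefore paths. Let $E\cdot A$ denote the array $A$ with all links of $E$ contracted. For an integer $\rho\ge1$, define
$$w_\rho(E)=\sum_{\text{paths of }E}\Big\lfloor\frac{\text{number of links}}{\rho}\Big\rfloor,\qquad \|A\|_\rho=\sup_E\ L^{(w_\rho(E)-|E|)/2}\,\|E\cdot A\|.$$
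This norm dominates $\|A\|$ and is nonincreasing in $\rho$. It does not increase when a slot is declared passive or a passive index is fixed.

**Lemma B.2.**

1. *If $A$ is the tensor product of $A_1$ and $A_2$, possibly with passive indices of $A_1$ contracted against passive indices of $A_2$, then $\|A\|_\rho\le\|A_1\|_\rho\|A_2\|_\rho$.*
2. *$\|A\|_{q\rho}\le\max\{\|A\|,\ M^{-2}\|A\|_\rho\}$.*

*Proof.* For part 1, split $E$ into the links $E_1$ inside $A_1$, the links $E_2$ inside $A_2$, and $n$ crossing links. Contracting all crossing links and passive pairs at once is a matrix product, once the weights are absorbed into one factor. Hence
$$\|E\cdot A\|\le\|E_1\cdot A_1\|\,\|E_2\cdot A_2\|.$$
Deleting one link lowers $w_\rho$ by at most one, because $\lfloor(a+b+1)/\rho\rfloor\le\lfloor a/\rho\rfloor+\lfloor b/\rho\rfloor+1$. So $w_\rho(E)\le w_\rho(E_1)+w_\rho(E_2)+n$, while $|E|=|E_1|+|E_2|+n$. The claim follows.

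For part 2, Cauchy–Schwarz and $d\le L$ give $\|E\cdot A\|\le L^{|E|/2}\|A\|$. This handles patterns with $w_{q\rho}(E)=0$. All other patterns satisfy
$$w_\rho(E)\ge q\,w_{q\rho}(E)\ge w_{q\rho}(E)+q-1,$$
and we conclude by (2). ∎

By part 1, the Leibniz and Faà di Bruno formulas can be estimated in $\|\cdot\|_\rho$ term by term. At order $j$, they involve $2^j$ subsets and at most $j^j\le B^j$ partitions, respectively.

### B.3 Bounded values imply bounded derivatives

We use three facts about a standard Gaussian vector $w$.

- If $g=\sum_ng_n$ is a Hermite expansion by degree, then $\mathbb E\|\nabla^jg\|^2=\sum_nn(n-1)\cdots(n-j+1)\,\mathbb E\|g_n\|^2$.
- A vector-valued polynomial of degree at most $n$ satisfies $\|g\|_{L^u}\le u^{n/2}\|g\|_{L^2}$ for $u\ge2$. This follows from hypercontractivity (O'Donnell, 2014) and Minkowski's inequality.
- A nonzero real polynomial of degree at most $n$ satisfies $\mathbb P(|g(w)|\le\eta\,\mathbb E|g|)\le Cn\eta^{1/n}$ (Carbery and Wright, 2001).

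**Lemma B.3.** *Let $R\ge1$. Let $(s_\alpha)$ be at most $M$ smooth vector-valued functions with $\|\nabla^Js_\alpha\|\le MR^J$ everywhere. With probability at least $1-2/\log d$,*
$$\max_\alpha\|s_\alpha(\mathbb X)\|\le B\quad\Longrightarrow\quad\|\nabla^js_\alpha(\mathbb X)\|\le(B^5R)^j\ \text{ for all }\alpha\text{ and }1\le j\le J.$$

*Proof.* Let $\epsilon=(B^3R)^{-1}\le\sigma$. Write $\mathbb X=\mathbb X'+\epsilon w$, with $w$ standard Gaussian and independent of $\mathbb X'$, and condition on $\mathbb X'$.

The function $g_\alpha(w)=s_\alpha(\mathbb X'+\epsilon w)$ has $\|\nabla^Jg_\alpha\|\le M^{-2}$. Let $\hat g_\alpha$ be its Hermite truncation to degrees below $J$, and let $\Lambda=\max_\alpha\|\hat g_\alpha\|_{L^2}$. For $0\le j\le J$, the first fact gives
$$\mathbb E\|\nabla^j(g_\alpha-\hat g_\alpha)\|^2\le M^{-4},\qquad \mathbb E\|\nabla^j\hat g_\alpha\|^2\le J^J\Lambda^2.$$
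Apply Markov's inequality to the first bound, and to the moment of order $u=4\log M$ of $\|\nabla^j\hat g_\alpha\|$. Outside an event of probability $2(J+1)M^{-3}\le1/\log d$, we obtain, for all $\alpha$ and $0\le j\le J$,
$$\|\nabla^j(g_\alpha-\hat g_\alpha)(w)\|\le1,\qquad\|\nabla^j\hat g_\alpha(w)\|\le e(uJ)^{J/2}\Lambda .$$
Next apply the third fact to $\|\hat g_\alpha\|^2$, for an index attaining $\Lambda$. Outside an event of probability $1/\log d$,
$$\Lambda\le(CJ\log d)^J\max_\alpha\|\hat g_\alpha(w)\|.$$
Since $J\le\sqrt{\log d}$, we have $e(uJ)^{J/2}(CJ\log d)^J\le B/3$. So if all $\|g_\alpha(w)\|\le B$, then all $\|\nabla^jg_\alpha(w)\|\le1+B(B+1)/3\le B^2$. Multiplying by $\epsilon^{-j}$ finishes the proof. ∎

### B.4 A surrogate network with global derivative bounds

For a function $s$ and parameters $R\ge1$ and $B_0\in[1,B]$, set $R_1=B^5R$ and
$$Q=\frac{\|s\|^2}{B_0^2}+\frac1J\sum_{j=1}^J\frac{\|\nabla^js\|^2}{R_1^{2j}},\qquad \tilde s=\psi(Q)\,s. \tag{3}$$

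**Lemma B.4.** *Suppose that $\|\nabla^js\|_\rho\le MR^j$ everywhere for $1\le j\le n+J$, where $n\le\log d$. Then $\|\tilde s\|\le2B_0$ and $\|\nabla^j\tilde s\|_{q\rho}\le(B^{12}R)^j$ everywhere, for $1\le j\le n$.*

*Proof.* Where $Q\ge4$, the function $\tilde s$ and all its derivatives vanish. Fix a point with $Q<4$. There $\|s\|\le2B_0$, and for $0\le j\le n+J$,
$$\|\nabla^js\|\le2BR_1^j,\qquad\|\nabla^js\|_\rho\le2BMR_1^j .$$
The first bound follows from $Q<4$ when $j\le J$, and from $MR^j=B^JR^j\le R_1^j$ when $j>J$.

Differentiate $\|\nabla^js\|^2$ by the Leibniz rule, treating its $j$ original slots as passive. For $1\le m\le n$, this gives
$$\|\nabla^mQ\|\le8B^2(2R_1)^m,\qquad\|\nabla^mQ\|_\rho\le8B^2M^2(2R_1)^m .$$
Part 2 of Lemma B.2 removes the powers of $M$:
$$\|\nabla^mQ\|_{q\rho}\le(B^3R_1)^m,\qquad\|\nabla^ms\|_{q\rho}\le2BR_1^m .$$
The Faà di Bruno formula now gives $\|\nabla^m\psi(Q)\|_{q\rho}\le(B^5R_1)^m$. The Leibniz rule then gives $\|\nabla^m\tilde s\|_{q\rho}\le(B^7R_1)^m$. ∎

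**Proposition B.5.** *Let $R=B^{15(D+1)}$. There is a smooth map $\tilde f:\mathbb R^{L\times d}\to\mathbb R^d$ with $\|\tilde f\|\le4$ and $\|\nabla^j\tilde f\|_r\le R^j$ everywhere, for $1\le j\le2r+1$, such that*
$$\mathbb E\|\tilde f(\mathbb X)-\mu^\star_{Z_1}\|^2\le\mathcal L(T)+25\,\mathbb P(\text{not }B\text{-scaled})+\frac{50(D+1)}{\log d}.$$

*Proof.* We modify the circuit level by level, so that each gate $g$ of level at most $u$ satisfies
$$\|\nabla^jg\|_{q^u}\le B^{15uj}\quad\text{everywhere, for }1\le j\le2r+1+(D+1-u)J. \tag{4}$$
By (2), these orders are at most $4\nu^3\le\log d$. The input entries satisfy (4) with $u=0$.

Given (4), each argument $s$ of the next level, computed from the modified gates, satisfies the hypothesis of Lemma B.4 with $\rho=q^u$ and with $B^{15u}$ in the role of $R$. Replace it by $\tilde s$, with $B_0=B$. The new arguments lie in $[-2B,2B]$, so Lemma B.1 and the Faà di Bruno formula give (4) at level $u+1$.

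Finally, apply (3) to the output, with $B_0=2$. This defines $\tilde f$, and Lemma B.4 gives the stated bounds.

To compare risks, suppose that the original forward pass is $B$-scaled. Suppose also that the implication of Lemma B.3 holds for each level of the modified circuit and for its output. The latter fails with probability at most $2(D+1)/\log d$.

If the gates agree in value with the original ones up to level $u$, then the next arguments are bounded by $B$. Hence $Q\le2$ for each of them, so $\tilde s=s$ and the agreement extends to level $u+1$.

It follows that $\tilde f=f$ if $\|f\|\le2$. If $\|f\|>2$, then $\tilde f$ lies on the segment $[0,f]$. By convexity, it is no farther than $f$ from the unit vector $\mu^\star_{Z_1}$. In all cases, the loss of $\tilde f$ is at most $25$. ∎

### B.5 Undoing refinement by integration by parts

**Lemma B.6.** *For each $u\ge1$, there is a smooth map $\tau_u:\mathbb R^p\to\mathbb R^{p\times p}$, bounded by $C$ together with its gradient, such that $\tau_u=P_u^\perp\tau_uP_{u-1}^\perp$ and*
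$$\mathbb E[P_u^\perp z\,g(\xi)]=\mathbb E[\tau_u(\xi)\nabla g(\xi)]$$
*for every bounded smooth function $g$ with bounded gradient.*

*Proof.* Let $\bar z=\mathbb E[z\mid P_{u-1}z]$. Then $\bar z\in U_u$ and $z-\bar z\perp U_{u-1}$. Conditioning on $P_{u-1}z$ shows that $\mathbb E[P_u^\perp z\,g(\bar z+\sigma\zeta)]=0$. With $z^s=\bar z+s(z-\bar z)$, we therefore have
$$\mathbb E[P_u^\perp z\,g(\xi)]=\int_0^1\mathbb E\big[P_u^\perp z\,(z-\bar z)^\top\nabla g(z^s+\sigma\zeta)\big]\,ds .$$
Let $\gamma_v(y)=\exp\big((\langle v,y\rangle-\|v\|^2/2)/\sigma^2\big)$. A change of Gaussian measure gives the identity, with
$$\tau_u(y)=\frac{\int_0^1\mathbb E\big[P_u^\perp z\,(z-\bar z)^\top\gamma_{z^s}(y)\big]\,ds}{\mathbb E\,\gamma_z(y)} .$$
By convexity and Jensen's inequality, $\mathbb E\gamma_{z^s}(y)\le e^{1/(2\sigma^2)}\,\mathbb E\gamma_z(y)$. Moreover, $\|\nabla\gamma_v\|\le\sigma^{-2}\gamma_v$ when $\|v\|\le1$. These two inequalities bound $\tau_u$ and its gradient. ∎

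We also integrate by parts in $O$. Given the other columns, the column $o_c$ is uniform on a sphere of dimension $d-p$, whose tangent projector is $\Pi=I_d-OO^\top$. For a smooth $\mathbb R^d$-valued function $\Phi$, the divergence theorem on that sphere gives
$$(d-p)\,\mathbb E\langle o_c,\Phi(O)\rangle=\mathbb E\operatorname{tr}\big(\Pi\,\partial_{o_c}\Phi(O)\big). \tag{5}$$

**Proposition B.7.** *Let $a,z_1,z_2$ be deterministic vectors in the unit ball of $\mathbb R^p$. Let $z_3,\dots,z_L$ be independent copies of $z$, and $X_i=Oz_i+\sigma\zeta_i$. Let $H:\mathbb R^{L\times d}\to\mathbb R^{d\times(d+1)}$ be smooth, with $\|\nabla^jH\|_r\le\Gamma$ everywhere for $0\le j\le2r$. Then $G=H(\mathbb X)\binom{1}{Oa}$ satisfies*
$$\big\|\mathbb E[P_r^\perp O^\top G]\big\|\le(CL/d)^r\,\Gamma/\sqrt d .$$

*Proof.* Let $\nabla_i$ and $\operatorname{div}_i$ denote the gradient and divergence in token $i$, applied to each column of $H$. Put $y_i=z_i+\sigma O^\top\zeta_i$. For a tuple $I=(i_1,\dots,i_m)$ of indices in $\{3,\dots,L\}$, define
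$$H_I=(\nabla_{i_m}\operatorname{div}_{i_m})\cdots(\nabla_{i_1}\operatorname{div}_{i_1})H,\qquad G_I=H_I(\mathbb X)\binom1{Oa},$$
$$\tau_I=P_r^\perp\,\tau_r(y_{i_1})\,\tau_{r-1}(y_{i_2})\cdots\tau_{r-m+1}(y_{i_m}).$$
Note that $\tau_I=\tau_IP^\perp_{r-m}$. Each divergence sums $d$ entries, so Cauchy–Schwarz gives, for sums over tuples of length $m$,
$$\sum_I\|H_I\|^2\le d^m\Gamma^2,\qquad\sum_{I,j}\|\nabla_jH_I\|^2\le d^m\Gamma^2,\qquad\sum_{I,j}\|\operatorname{div}_jH_I\|^2\le d^{m+1}\Gamma^2. \tag{6}$$
The first bound holds for $m\le r$ and the other two for $m<r$. Set
$$S_m=(d-p)^{-m}\sum_I\mathbb E[\tau_IO^\top G_I],$$
where the sum is over tuples of $m$ distinct indices. The quantity to bound is $S_0$.

*Step 1: from $S_m$ to $S_{m+1}$, for $m<r$.* Hold all $z_i$ and $\zeta_i$ fixed, apply (5) to $\Phi=(\tau_I)_{c'c}\,G_I$, and sum over $c$. The derivative in $O$ can fall on three places.

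- On the tokens, it contributes $\sum_j\tau_Iz_j\operatorname{tr}(\Pi\nabla_jG_I)$. Each trace differs from $\operatorname{div}_jG_I$ by at most $C\|\nabla_jH_I\|$, since $OO^\top$ has rank $p$.
- On $\tau_I$, it contributes at most $C^{m+1}\sum_{i\in I}\|\zeta_i\|\,\|H_I\|$.
- On the explicit factor $Oa$, it contributes at most $C^{m+1}\sqrt d\,\|H_I\|$.

Now let $j\notin I\cup\{1,2\}$. Condition on $O$, on $(z_i,\zeta_i)_{i\ne j}$ and on $\Pi\zeta_j$. Then $\tau_I$ is fixed, $X_j=Oy_j+\sigma\Pi\zeta_j$, and $(z_j,y_j)$ has the law of $(z,\xi)$. Lemma B.6 with $u=r-m$ gives
$$\mathbb E[\tau_Iz_j\operatorname{div}_jG_I]=\mathbb E[\tau_{(I,j)}O^\top G_{(I,j)}].$$
These terms add up to $S_{m+1}$. Collecting the others,
$$\|S_m-S_{m+1}\|\le\Big(\frac Cd\Big)^{m+1}\sum_I\mathbb E\Big[\Big(\sqrt d+\sum_{i\in I}\|\zeta_i\|\Big)\|H_I\|+\sum_j\|\nabla_jH_I\|+\sum_{j\in I\cup\{1,2\}}\|\operatorname{div}_jH_I\|\Big].$$
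By (6) and Cauchy–Schwarz, the three sums are at most
$$(m+1)L^{m/2}d^{(m+1)/2}\Gamma,\qquad L^{(m+1)/2}d^{m/2}\Gamma,\qquad\sqrt{m+2}\,L^{m/2}d^{(m+1)/2}\Gamma .$$
Since $L\ge d$, we obtain $\|S_m-S_{m+1}\|\le(CL/d)^{(m+1)/2}\,\Gamma/\sqrt d$.

*Step 2: the term $S_r$.* At most $r^2L^{r-1}$ tuples have a repeated index. By (6), adding them changes $S_r$ by at most $(CL/d)^{r/2}\Gamma/\sqrt L$.

Expand the matrix product $\tau_I$ into its entries. The completed sum splits into at most $p^{r+1}$ expressions, each equal to $C^r$ times
$$\sum_{\substack{i_1,\dots,i_r\\ b_0,\dots,b_r}}\omega^{(1)}_{i_1}\cdots\omega^{(r)}_{i_r}\,(o_c)_{b_r}\ \partial_{i_rb_r}\partial_{i_rb_{r-1}}\cdots\partial_{i_1b_1}\partial_{i_1b_0}G_{b_0},$$
with weights in $[-1,1]$ that vanish at tokens $1$ and $2$.

The sums over $i_1,\dots,i_r$ and $b_1,\dots,b_{r-1}$ contract $\nabla^{2r}H$ along a single path $E$ of $2r-1$ links. As $w_r(E)=1$, the result has norm at most $L^{r-1}\Gamma$. This holds pointwise for all weights, so their randomness is harmless.

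The sum over $b_0$ costs a further factor $\sqrt d$, and the remaining indices are paired with vectors of bounded norm. The completed version of $S_r$ is thus at most
$$(C/d)^rL^{r-1}\sqrt d\,\Gamma\le(CL/d)^r\Gamma/\sqrt d .$$
Adding the errors of both steps proves the claim. ∎

### B.6 End of the proof

Condition on $Z_1=k$ and on $Z_2$. Write $a=P_r\mu_k$ and $b=P_r^\perp\mu_k$. Let $\mathbb X^s$ be the prompt with its first token replaced by $O(a+sb)+\sigma\zeta_1$, so that $\mathbb X^1=\mathbb X$. Then
$$\begin{aligned}\mathbb E\|\tilde f(\mathbb X)-O\mu_k\|^2={}&\|b\|^2+\mathbb E\|\tilde f(\mathbb X^0)-Oa\|^2-2\,\mathbb E\langle Ob,\tilde f(\mathbb X^1)\rangle\\&+\int_0^1\mathbb E\big\langle Ob,\ \big(\nabla_1\|\tilde f\|^2-2(\nabla_1\tilde f)^\top Oa\big)(\mathbb X^s)\big\rangle\,ds .\end{aligned} \tag{7}$$

Proposition B.7 applies to the last two terms. By Proposition B.5 and the Leibniz rule, we may take $\Gamma=18(2R)^{2r+1}$. Since $L/d\le B$, (2) gives
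$$(CL/d)^r\,\Gamma\le B^{50(D+1)r}\le d^{1/4}.$$
These two terms therefore total at most $3d^{-1/4}$ in absolute value.

Now average over the labels. Given $(O,\mathbb X^0)$, the posterior of $a$ depends only on $a+\sigma P_rO^\top\zeta_1$. By (1), the first two terms of (7) average to at least $\mathcal L_r$, and $\mathcal L_r\ge\mathcal L_t$. Proposition B.5 yields the theorem, because
$$3d^{-1/4}+\frac{50(D+1)}{\log d}\le(\log d)^{-1/2}. \qquad∎$$

## C Remaining proofs of Sections 4 and 5

The constructions store a bounded number of $d$-dimensional vectors at each position, including the raw token, and have bounded parameters. Their size is therefore at most $d^2$ for large $d$. Limits of random variables are in probability.

### C.1 A softmax head on fresh tokens

For a block $I$ of tokens, define
$$\mathrm{Att}_I(v)=\frac{\sum_{j\in I}e^{\langle v,X_j\rangle}X_j}{\sum_{j\in I}e^{\langle v,X_j\rangle}}.$$

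**Lemma C.1.** *Let $|I|/d\to\infty$, and let $v$ be independent of $(X_j)_{j\in I}$ given $O$. Suppose that $v-O\theta\to0$, where $\theta\in\mathbb R^p$ is bounded in probability. Then $\mathrm{Att}_I(v)-\sigma^2v-OF(\theta)\to0$, and $\max_{j\in I}|\langle v,X_j\rangle|=O_{\mathbb P}(\sqrt{\log L})$.*

*Proof.* Condition on $(O,v)$, with $v$ in a bounded set. After division by $|I|$, the numerator has total variance $O(d/|I|)$ and the denominator has variance $O(1/|I|)$. The mean of the denominator is bounded away from zero, and the ratio of the means is $\sigma^2v+OF(O^\top v)$. Since $F$ is Lipschitz, the first claim follows. The second is a Gaussian union bound. ∎

### C.2 Proof of Proposition 4.1

By Proposition 3.1, we can build a basis of $U_t$ round by round. The vectors added at round $u$ have the form $F(\theta)$, with $\theta\in U_{u-1}$. Split tokens $2,\dots,L$ into $t$ nearly equal blocks $I_1,\dots,I_t$.

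Suppose that every position stores consistent estimates of the images under $O$ of the basis of $U_{u-1}$, computed from earlier blocks. For each $\theta$ needed at round $u$, a fixed linear combination of these estimates gives a query $v$ with $v-O\theta\to0$. One head and the skip connection then store $\mathrm{Att}_{I_u}(v)-\sigma^2v$. By Lemma C.1, this is a consistent estimate of $OF(\theta)$.

After $t$ layers, fixed linear combinations give vectors $\hat a_k$ with $\hat a_k-OP_t\mu_k\to0$. The next layer has $K$ heads. Head $k$ has mask $\{k\}$ at position $k$, has empty masks elsewhere, and writes $\hat a_k$ into a common register.

In the last layer, position $1$ attends to positions $k=1,\dots,K$, with values $\hat a_k$ and logits
$$\frac{\langle X_1,\hat a_k\rangle}{\sigma^2}+\log\pi_k-\frac{\|P_t\mu_k\|^2}{2\sigma^2}.$$
Given $O$, the token $X_1$ is independent of the $\hat a_k$, and its second moment matrix has bounded operator norm. Hence $\langle X_1,\hat a_k-OP_t\mu_k\rangle\to0$.

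The output therefore approaches $O\,\mathbb E[P_tz\mid P_t\xi]$, evaluated at $\xi=O^\top X_1$. Bounded convergence gives the limiting risk $\mathcal L_t$. The logit bound of Lemma C.1 gives admissibility. ∎

### C.3 Proofs of Theorem 4.3, Corollary 4.4 and Remark 4.5

*Theorem 4.3.* Take $\nu=\lfloor e^{\ell^\star/4}\rfloor$. For large $d$, we have $\nu\le(\log d)^{1/4}$, $L\le d^{1+1/\nu}$ and $d^{1/\nu}\ge\exp((\log d)^{3/4})$. If $1\le\ell\le c\,\ell^\star$, then $(C_0\kappa)^{3\ell+1}\le e^{\ell^\star/5}\le\nu$. Theorem 4.2 gives the lower bound, and Proposition 4.1 with $t=p$ attains it. ∎

*Corollary 4.4.* Take $K\ge4$ equal weights and a tridiagonal Gram matrix, with $\langle\mu_1,\mu_2\rangle=1/4$ and $\langle\mu_k,\mu_{k+1}\rangle=1/3$ for $k\ge2$. This matrix is positive definite, with operator norm at most $5/3$.

Component $1$ has a unique row sum, so it is alone in its class at round $1$. Once components $1,\dots,k$ are alone in their classes, the inner product with $\mu_k$ singles out component $k+1$. Thus $\mathcal L_\infty=\mathcal L^\star$, which is at most $\epsilon$ for small $\sigma$.

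On the other hand, induction shows that components $t+2,\dots,K-t$ share a color at round $t$. Hence $\dim U_t\le2t$, and
$$\mathcal L_t\ge1-\mathbb E\|P_tz\|^2\ge1-\frac{4t}{K}.$$
Choose $K\ge4(C_0\kappa)^{3\ell+1}/\epsilon$, and apply Theorem 4.2 and Proposition 4.1. ∎

*Remark 4.5.* For a scalar output in $[-1,1]$, the proof of Proposition B.5 shows that $\tilde f$ equals the output with probability tending to one. Apply Proposition B.7 to $G=\nabla_1\tilde f$ along the interpolation $\mathbb X^s$. Conditionally on $(Z_1,Z_2)$, it gives $\mathbb E\tilde f(\mathbb X)=\mathbb E\tilde f(\mathbb X^0)+o(1)$. The law of $\mathbb X^0$ depends on $Z_1$ only through its color. ∎

### C.4 Proof of Theorem 5.1

Split tokens $2,\dots,L$ into two halves $I$ and $I'$. Let $n=|I|$, $\hat S=\mathbb X_I^\top\mathbb X_I/n$ and $\delta=\sqrt{d/L}$. Concentration of sub-Gaussian second moments (Vershynin, 2012, Remark 5.40) gives
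$$\big\|\hat S-\sigma^2I_d-O\,\mathbb E[zz^\top]O^\top\big\|_{\rm op}=O_{\mathbb P}(\delta). \tag{8}$$

A linear head on $I$ and a skip connection compute
$$Y=\frac{\mathbb X_I(\hat S-\sigma^2I_d)}{2\sqrt{1+\sigma^2}}.$$
By (8), with probability tending to one, the top $p$ singular values of $Y/\sqrt n$ lie in $[\gamma,1]$, where $\gamma>0$ depends on the mixture. The others are $O_{\mathbb P}(\delta)$.

A layer $Y\leftarrow\alpha Y+\beta\,YY^\top Y/n$ applies $x\mapsto\alpha x+\beta x^3$ to these singular values and preserves the singular vectors. We use such layers in two phases.

*First phase.* Apply $g(x)=(3x-x^3)/2$ for $n_0=\lfloor\min\{\ell^\star,\log(1/\delta)\}\rfloor$ layers, and note that $n_0\to\infty$. The map $g$ is increasing on $[0,1]$, its iterates converge to $1$ on $(0,1]$, and $g(x)\le3x/2$. Since $(3/2)^{n_0}\le\delta^{-0.41}$, with probability tending to one the top values are now at least $0.99$ and the others are at most $\sqrt\delta/2$.

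*Second phase.* Apply $h(x)=g(x^3)$, which takes two layers, $\lceil\ell^\star\rceil+2$ times. On $[0,1]$,
$$2h(x)\le(2x)^3,\qquad14\,(1-h(x))\le\big(14(1-x)\big)^2 .$$
The top values therefore tend to $1$. The others end below $\delta^{9e^{\ell^\star}/2}\le1/d$, because $\delta^{2e^{\ell^\star}}=1/d$.

Thus $\hat P=Y^\top Y/n$ approaches, in Frobenius norm, the projector onto the top $p$ eigenvectors of $\hat S$. By (8) and the Davis–Kahan theorem, $\|\hat P-OO^\top\|\to0$.

One more linear head computes $v=\hat PX_1/\sigma^2$. Given $O$, the token $X_1$ is independent of $\hat P$, so $v-O\xi/\sigma^2\to0$ with $\xi=O^\top X_1$. The last layer, active only at position $1$, returns $\mathrm{Att}_{I'}(v)-\sigma^2v$. By Lemma C.1, this approaches
$$OF(\xi/\sigma^2)=O\,\mathbb E[z\mid\xi],$$
so the risk tends to $\mathcal L^\star$.

The depth is $1+n_0+2(\lceil\ell^\star\rceil+2)+2\le3\ell^\star+9$. With probability tending to one, the entries of $Y$ stay below $\sqrt n$. During the two phases, positions outside $I$ have empty masks and are rescaled by at most $(3/2)^{n_0}\le\log d$. The only softmax logits are those bounded in Lemma C.1, so the sequence is admissible. ∎
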